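# Second-Order Regret from Mean Values Alone: Online Variance Forecasts for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a reinforcement learning algorithm can adapt optimally to the variance of its returns without any model of that variance. Let $\mathcal F$ be a finite class of action-value functions that contains $Q^*$, has Q-type Bellman eluder dimension $d$, and has at most $N$ functions per step. Let $\Lambda_h$ be the part of the total return variance, over $K$ episodes of length $H$, that arises at step $h$. We obtain regret
$$\tilde O\Big(\sum_{h=1}^H\sqrt{d\,\Lambda_h\log N}\Big)+\mathrm{poly}(H,d,\log|\mathcal F|,\log K).$$

We give two instantiations. The first assumes ordinary Bellman completeness and allows adversarial initial states. The second has a fixed initial state and assumes no completeness at all. A lower bound shows that the leading term is optimal for every variance profile $(\Lambda_h)$, up to logarithmic factors. Earlier second-order bounds of comparable generality require a model of the noise, such as a class of return distributions closed under the distributional Bellman operator. We replace that model by online variance forecasts that are multivalid in the sense of Gupta, Jung, Noarov, Pai and Roth.

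## 1 Introduction

Consider an agent that learns by repeated trials to carry out a task with many steps, such as assembling a part. Most of the steps are reliable and a few are not. We would like the cost of learning to reflect this. The regret should scale with the randomness that the agent actually meets, and it should almost stop growing if the task is deterministic. Such guarantees are called *second-order*.

With general function approximation, the standard algorithm GOLF [Jin et al., 2021] has regret of order $H\sqrt{dK\log|\mathcal F|}$ however little noise there is. The best-known second-order alternative is the distributional algorithm O-DISCO [Wang et al., 2024]. Its guarantee has two drawbacks.

**A Model of the Noise:** The learner needs a class of conditional return *distributions* that is closed under the distributional Bellman operator. A class that predicts every mean perfectly is of no use if it gets the shape of the noise wrong. The bound also pays for the size and dimension of this richer class.

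**The Horizon:** The leading term is $H\sqrt{d\Lambda\log|\mathcal F|}$, where $\Lambda=\sum_h\Lambda_h$. This charges each step for the variance of the whole episode.

Is a model of the noise necessary for second-order regret under low Bellman eluder dimension? We show that it is not, and we remove both drawbacks. Our starting point is the work of Gupta et al. [2021] on online multivalid learning. They show that one can forecast variances against an adversary, with no model, so that the forecasts are correct on average over each of a large number of overlapping groups. We show that such forecasts can stand in for the true variances in reinforcement learning.

### 1.1 Our Results and Techniques

The table compares leading terms. Each row uses its own notion of dimension and class size, and the worst-case rows take returns in $[0,1]$.

| Result | What the learner must be able to represent | Leading term |
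|---|---|---|
| GOLF [Jin et al., 2021] | $Q^*$ and the backups of the class | $H\sqrt{dK\log N}$ |
| VO$Q$L [Agarwal et al., 2023] | two moments of the backup of every bounded function | $\sqrt{HdK\log N}$ |
| O-DISCO [Wang et al., 2024] | return distributions and their backups | $H\sqrt{d\Lambda\log N}$ |
| Theorem 5.1 | $Q^*$ and the backups of the class | $\sum_h\sqrt{d\Lambda_h\log N}$ |
| Theorem 6.1 (fixed initial state) | $Q^*$ only | $\sum_h\sqrt{d\Lambda_h\log N}$ |

Our leading term is at most $\sqrt{Hd\Lambda\log N}$. It is free of $H$ when the noise is confined to a constant number of steps, and it vanishes when returns are deterministic. Theorem 7.1 gives a matching lower bound.

**The General Strategy.** We proceed in three steps.

1. Eliminate a hypothesis once a gambler has grown rich by betting on its temporal-difference (TD) errors. The best stake is the Bellman residual divided by the unknown variance.
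2. Observe that the analysis uses only two properties of the variances. They must not be too small on average where some gambler stakes money, and they must not be too large in total.
3. Treat each gambler as a group in the sense of Gupta et al. The true variances satisfy all of these constraints, so their minimax argument yields an online forecaster that satisfies them too.

Reinforcement learning adds two obstacles. First, every hypothesis has its own regression target and therefore its own noise, whereas an eluder argument needs one set of weights for all hypotheses. We use optimism and a second family of bets to show that the TD errors of all surviving hypotheses nearly coincide (Lemma 4.3). Second, without completeness the gamblers have no candidates for the Bellman residual. We estimate it from *differences* of TD errors, in which the common noise cancels (Section 6).

**Advantages of Distributional Methods.** The additive term of O-DISCO is linear in its dimension. Ours are quadratic and cubic in $d$, and we do not claim that they are optimal. Wang et al. also give offline and V-type guarantees, which we do not. We treat only finite classes, and our algorithms enumerate them, so the results are statistical rather than computational.

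### 1.2 Additional Related Work

Second-order bounds are known for tabular problems [Zanette and Brunskill, 2019; Zamir et al., 2026], for linear mixture and linear MDPs [Zhao et al., 2023, 2026], and for model-based learning [Wang et al., 2025]. Learning without completeness goes back to Jiang et al. [2017], and Dong et al. [2020] obtain worst-case $\sqrt K$ regret under low Bellman rank.

The closest results that model only means concern a single step. For contextual bandits with unknown variances, Jia et al. [2024] and Pacchiano [2025] obtain the leading term $d\sqrt{\Lambda\log|\mathcal F|}$. Li and Jun [2025] obtain second-order regression bounds from a betting loss.

We borrow several tools. Tests by betting are developed by Waudby-Smith and Ramdas [2024]. Our forecaster uses the product potential of Cesa-Bianchi et al. [2007], and its deterministic form is an instance of defensive forecasting [Vovk et al., 2005]. Capping inverse-variance weights by an uncertainty term follows Zhou and Gu [2022]. Lemma 4.2 is a quadratic-variation argument of the kind used by Zhang et al. [2021], and our second family of bets uses the monotonicity behind TD learning [Tsitsiklis and Van Roy, 1997]. Lemma 4.5 adapts the counting argument of Russo and Van Roy [2013].

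## 2 Preliminaries

### 2.1 Notation

We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$, and $\mu(\phi)$ for the integral of $\phi$ under $\mu$. For $w>0$ and $\theta\ge1$, let
$$\psi_\theta(x,w)=\frac{x^2}{w+\theta|x|}.$$

**Observation 2.1.** The function $\psi_\theta$ increases in $|x|$, decreases in $w$, is at most $|x|/\theta$, and is $(1/\theta)$-Lipschitz in $x$. For random $(x,w)$, Cauchy–Schwarz gives $(\mathbb E|x|)^2\le\mathbb E\psi_\theta(x,w)\cdot\mathbb E[w+\theta|x|]$. Hence $\psi_\theta(\mathbb Ex,\mathbb Ew)\le\mathbb E\psi_\theta(x,w)$.

### 2.2 Online Reinforcement Learning

We consider an MDP with horizon $H$ and finitely many actions. At step $h$, the state-action pair $z=(s,a)$ produces a random reward $r\in[0,1]$ and a next state $s'$.

The learner knows a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions of $z$. **We always assume that $Q^*\in\mathcal F$.** In particular, all policy values lie in $[0,1]$. Set $f_{H+1}=0$ and $f_h(s)=\max_af_h(s,a)$, and let $\pi_f$ be the greedy policy, with ties broken in a fixed order. The *backup*, *residual* and *advantage* of $f$ are
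$$\mathcal T_hf_{h+1}(z)=\mathbb E[r+f_{h+1}(s')\mid z],\qquad b^f_h=f_h-\mathcal T_hf_{h+1},\qquad A^f_h(s,a)=f_h(s)-f_h(s,a)\ge0.$$

Each episode $k\in[K]$ proceeds as follows.

1. An adversary who has seen the past chooses an initial state $s_{k1}$ from a set $\mathcal S_1$.
2. The learner chooses a deterministic policy $\pi_k$.
3. The learner runs $\pi_k$ and observes the pairs $z_{kh}=(s_{kh},a_{kh})$ and the rewards $r_{kh}$.

We write $\mathbb E_k$ for expectation given the earlier episodes and $s_{k1}$, and $\mu_{kh}$ for the corresponding law of $z_{kh}$. The regret is $\mathrm{Reg}=\sum_k\big(V_1^*(s_{k1})-V_1^{\pi_k}(s_{k1})\big)$.

The TD error of $f$ is
$$\xi^f_{kh}=f_h(z_{kh})-r_{kh}-f_{h+1}(s_{k,h+1})\in[-2,1].$$
Its mean given the history up to $z_{kh}$ is $b^f_h(z_{kh})$. We write $\xi^*_{kh}$ for the TD error of $Q^*$, and
$$\xi^\pi_{kh}=V^{\pi_k}_h(s_{kh})-r_{kh}-V^{\pi_k}_{h+1}(s_{k,h+1}).$$
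Inside $\mathbb E_k$, functions at step $h$ are evaluated at $z_{kh}$. Telescoping gives, for every $f$,
$$f_1(s_{k1})-V_1^{\pi_k}(s_{k1})=\sum_h\mathbb E_k\big[A^f_h+b^f_h\big].\tag{1}$$

**Definition 2.1 (Variance Profile).** Let $\Lambda_h=\sum_k\mathbb E_k(\xi^\pi_{kh})^2$ and $\Gamma=\sum_h\sqrt{\Lambda_h}$. Define $\Lambda_h^*$ and $\Gamma^*$ in the same way from $\xi^*$.

The $\xi^\pi_{kh}$ are martingale differences in $h$. Therefore $\sum_h\Lambda_h$ is the sum over episodes of the conditional variance of the return.

**Definition 2.2 (Bellman Eluder Dimension [Jin et al., 2021]).** Let $\Phi$ be a class of functions and $\Pi$ a family of distributions. A sequence $\mu_1,\dots,\mu_n\in\Pi$ is *$a$-independent* if for each $i$ some $\phi\in\Phi$ has $|\mu_i(\phi)|>a$ and $\sum_{j<i}\mu_j(\phi)^2\le a^2$. Let $\dim(\Phi,\Pi)$ be the greatest length of a sequence that is $a$-independent for some $a\ge1/K$.

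Take $\Phi_h=\{b^f_h:f\in\mathcal F\}$. The *roll-in dimension* is $\max_h\dim(\Phi_h,\Pi_h)$, where $\Pi_h$ consists of the step-$h$ laws of the policies $\pi_f$ started in $\mathcal S_1$. The *pointwise dimension* uses point masses instead.

**Definition 2.3 (Bellman Completeness).** The class is *complete* if the learner knows finite classes $\mathcal G_h$ with $\mathcal T_hf_{h+1}\in\mathcal G_h$ for all $f\in\mathcal F$ and all $h$.

Let $\mathcal F_h=\{f_h:f\in\mathcal F\}$. The number $N$ bounds every $|\mathcal F_h|$, and also every $|\mathcal G_h|$ when completeness is assumed. For a failure probability $\delta\in(0,1)$ and a dimension bound $d\ge1$, put
$$\beta=\ln\frac{20HK^2N^6}{\delta},\qquad L=1+\ln|\mathcal F|,\qquad\ell=2+\log_2K,\qquad\bar d=\ell^2d.$$

### 2.3 Concentration

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.

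**Lemma 2.1.** Let $x_k\in[0,1]$ be determined by the end of episode $k$, and let $y>0$. With probability at least $1-2e^{-y}$, for all $t$,
$$\sum_{k\le t}x_k\le2\sum_{k\le t}\mathbb E_kx_k+y,\qquad\sum_{k\le t}\mathbb E_kx_k\le2\sum_{k\le t}x_k+2y.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(x_k-2\mathbb E_kx_k)$ and $\exp\sum(\frac12\mathbb E_kx_k-x_k)$ are supermartingales. Apply Ville's inequality to each. ∎

## 3 Online Variance Forecasting

### 3.1 Outline of the Approach

In round $k$ of the forecasting game, an adversary announces $m$ continuous *group functions* $\omega_{kj}:[0,1]\to[0,1]$. The forecaster chooses $v_k\in[0,1]$, and the adversary then reveals a squared error $e_k\in[0,1]$. Round $k$ belongs to group $j$ to the degree $\omega_{kj}(v_k)$. We want the forecasts to be large enough on every group and small in total.

Following Gupta et al., we combine all of these constraints into one potential and play a zero-sum game over its increment. The increment will be linear in $e_k-v_k$. If the adversary had to announce the law of $e_k$ first, forecasting its mean would keep the expected potential fixed. The minimax theorem suggests that the forecaster can do as well when it moves first. As in their algorithm for means, an equilibrium strategy sits at a sign change. Because our groups are continuous, no randomization is needed.

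### 3.2 An Explicit Equilibrium Strategy

> **Algorithm 1: A Multivalid Variance Forecaster.** Start with $P_0=P_1=\dots=P_m=1$. In round $k$:
> 1. Let $C(v)=\sum_{j=1}^mP_j\,\omega_{kj}(v)-P_0$.
> 2. If $C(1)\ge0$, forecast $v_k=1$. Otherwise, if $C(0)\le0$, forecast $v_k=0$. Otherwise forecast the least root of $C$.
> 3. Multiply $P_0$ by $1+(v_k-e_k)/2$. For $j\ge1$, multiply $P_j$ by $1+\omega_{kj}(v_k)(e_k-v_k)/2$.

**Theorem 3.1.** Against any adversary, for all $t$ and $j$,
$$\sum_{k\le t}\omega_{kj}(v_k)\,e_k\le3\sum_{k\le t}\omega_{kj}(v_k)\,v_k+4\ln(m+1),\qquad\sum_{k\le t}v_k\le3\sum_{k\le t}e_k+4\ln(m+1).$$

*Proof.* The potential $\sum_{j\ge0}P_j$ changes by $(e_k-v_k)C(v_k)/2$. This is nonpositive in each of the three cases, so every $P_j$ stays in $(0,m+1]$.

For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$. Take $x=\omega(e-v)/2$. Then $x^2\le\omega(e+v)/4$, so $\ln(1+x)\ge\omega(e-3v)/4$. Summing over rounds gives the first claim. The same computation for $P_0$, with $e$ and $v$ exchanged and $\omega=1$, gives the second. ∎

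## 4 Betting with Variance Forecasts

### 4.1 Outline of the Approach

A *claim* at step $h$ is a rule that outputs a real number $\Delta_{kh}$ in each episode, as a function of the earlier episodes and $z_{kh}$. It is a guess at the Bellman residual of some hypothesis. Our generic algorithm takes a family of at most $N^4$ claims for each step. Sections 5 and 6 supply two such families.

We first show that the surviving hypotheses have nearly the same TD errors, so that one forecast serves them all. We then show that an accurate claim bounds a hypothesis's past residuals in a norm weighted by the forecasts. Finally, an eluder argument turns that bound on past residuals into a bound on future ones.

### 4.2 A Generic Algorithm and Its Analysis

Let $\Theta=\{2^i:0\le i\le\lceil\log_2K\rceil\}$, so that $|\Theta|\le K$. Let $\eta=1/400$.

> **Algorithm 2: A Generic Second-Order Learner.** Start with the live set $\mathcal F^1=\mathcal F$ and one copy of Algorithm 1 for each step. In episode $k$:
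> 1. Choose $f^k\in\mathcal F$ with $f^k_1(s_{k1})\ge f_1(s_{k1})$ for all $f\in\mathcal F^k$. Run $\pi_k=\pi_{f^k}$.
> 2. For each $h$, give forecaster $h$ one group for each claim and each $\theta\in\Theta$:
> $$\omega(v)=\Big(\frac{\Delta_{kh}}{v+1/K+\theta|\Delta_{kh}|}\Big)^2.$$
> Receive $v_{kh}$ and put $w_{kh}=v_{kh}+1/K$. Then reveal $e_{kh}=\frac1{4|\mathcal F^k|}\sum_{f\in\mathcal F^k}(\xi^f_{kh})^2$.
> 3. For each $f\in\mathcal F$, each $h$ and each $\theta\in\Theta$, maintain two kinds of *bets against $f$*. There is a *residual bet* for each claim and a *comparison bet* for each $f'\in\mathcal F$. Their stakes are, respectively,
> $$\lambda_k=\frac{\Delta_{kh}}{w_{kh}+\theta|\Delta_{kh}|},\qquad\lambda_k=\frac{f_h(z_{kh})-f'_h(z_{kh})-1}{2\theta}.$$
> The log-wealth of a bet is $S_k=\sum_{i\le k}\ln(1+\eta\lambda_i\xi^f_{ih})$.
> 4. Form $\mathcal F^{k+1}$ by removing every $f$ against which some bet has $S_k>\beta$. If this would leave nothing, remove nothing.

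Every stake satisfies $|\lambda_k|\le1/\theta$ and is determined by the earlier episodes and $z_{kh}$. For a residual bet, $\lambda_k^2$ is the corresponding group function evaluated at $v_{kh}$. Let $t(f)$ be the last episode $k\le K$ with $f\in\mathcal F^k$.

**Lemma 4.1.** With probability at least $1-4\delta/5$, all of the following hold.

(a) $Q^*\in\mathcal F^k$ for every $k$.

(b) Every bet against $f$ at step $h$ satisfies
$$\sum_{k\le t(f)}\mathbb E_k[\lambda_kb^f_h]\le1200\beta+\frac1{200}\sum_{k\le t(f)}\mathbb E_k\big[\lambda_k^2(\xi^f_{kh})^2\big].$$

(c) For every residual bet at step $h$ and every $t$,
$$\sum_{k\le t}\mathbb E_k[\lambda_k^2e_{kh}]\le12\sum_{k\le t}\mathbb E_k[\lambda_k^2v_{kh}]+16\beta,\qquad\sum_k\mathbb E_kv_{kh}\le12\sum_k\mathbb E_ke_{kh}+16\beta.$$

(d) The conclusion of Lemma 2.1, with $y=\beta$, holds for the sequences $v_{kh}$, $\frac12|b^{f^k}_h(z_{kh})|$ and $\frac12\psi_\theta(b^f_h(z_{kh}),w_{kh})$, for all $h$, $f$ and $\theta\in\Theta$.

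*Proof.* A bet at step $h$ depends on $f$ only through $(f_h,f_{h+1})$, and on $f'$ only through $f'_h$. So there are at most $2HKN^6$ distinct bets.

For a bet against $Q^*$, the wealth $e^{S_k}$ is a martingale. Ville's inequality gives (a).

For (b), put $x_k=\eta\lambda_k\xi^f_{kh}$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, the process $\exp\big(-S_t+\sum_{k\le t}\mathbb E_k[x_k-2x_k^2]\big)$ is a supermartingale. Except with probability $e^{-\beta}$, we therefore have $\sum_{k\le t}\mathbb E_k[x_k-2x_k^2]\le S_t+\beta$ for all $t$. The hypothesis $f$ survived episode $t(f)-1$, so $S_{t(f)}\le\beta+1$. Dividing by $\eta$ gives (b).

Now apply Lemma 2.1 with $y=\beta$ to the sequences in (d), and to $e_{kh}$, $\lambda_k^2e_{kh}$ and $\lambda_k^2v_{kh}$ for the residual stakes. There are at most $6HKN^4$ such sequences. By Theorem 3.1,
$$\sum\mathbb E_k[\lambda_k^2e_{kh}]\le2\sum\lambda_k^2e_{kh}+2\beta\le6\sum\lambda_k^2v_{kh}+10\beta\le12\sum\mathbb E_k[\lambda_k^2v_{kh}]+16\beta.$$
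The second inequality in (c) follows in the same way. The total failure probability is at most $16HKN^6e^{-\beta}\le4\delta/5$. ∎

From now on we work on this event. All statements on it hold simultaneously, so we may choose $f$ and $\theta$ after seeing the transcript. Define
$$\gamma_k=f^k_1(s_{k1})-V^{\pi_k}_1(s_{k1}),\qquad R=\sum_k\gamma_k,\qquad X=R+H\beta+\sqrt\beta\,\Gamma^*.$$
By (a), $\gamma_k\ge0$ and $\mathrm{Reg}\le R$. The advantages of $f^k$ vanish along $\pi_k$, so (1) gives $\gamma_k=\sum_h\mu_{kh}(b^{f^k}_h)$.

The disagreement between the TD errors of $f$ and of $Q^*$ is measured by
$$u^f_{kh}=\mathbb E_k(\xi^f_{kh}-\xi^*_{kh})^2,\qquad\bar u_{kh}=\frac1{|\mathcal F^k|}\sum_{f\in\mathcal F^k}u^f_{kh}.$$

**Lemma 4.2.** For every $k$ and every $f\in\mathcal F^k$,
$$\sum_h\mathbb E_k(\xi^*_{kh}-\xi^\pi_{kh})^2\le2\gamma_k,\qquad\sum_hu^f_{kh}\le4\gamma_k+2\sum_h\mathbb E_k\big[(f_h-Q^*_h-1)\,b^f_h\big].$$

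*Proof.* Drop the index $k$. Let $(g,V^g)$ be either $(Q^*,V^*)$ or $(Q^{\pi},V^{\pi})$, and write $\xi^g$ for $\xi^*$ or $\xi^\pi$ accordingly. Put
$$Y_h=f_h(z_h)-g_h(z_h),\qquad\bar Y_h=f_h(s_h)-V^g_h(s_h),\qquad A^g_h=V^g_h(s_h)-g_h(z_h)\ge0.$$
Both $Y_h$ and $\bar Y_h$ lie in $[-1,1]$. Also $|\bar Y_h-Y_h|\le A^f_h+A^g_h$ and $\bar Y_{H+1}=0$.

The difference $\xi^f_h-\xi^g_h$ equals $Y_h-\bar Y_{h+1}$ and has conditional mean $b^f_h(z_h)$. Expand
$$(Y_h-\bar Y_{h+1})^2=\bar Y_{h+1}^2-Y_h^2+2Y_h(Y_h-\bar Y_{h+1}).$$
Since $\sum_h(\bar Y_{h+1}^2-Y_h^2)\le\sum_h(\bar Y_h^2-Y_h^2)\le2\sum_h|\bar Y_h-Y_h|$, we obtain
$$\sum_h\mathbb E(\xi^f_h-\xi^g_h)^2\le2\sum_h\mathbb E[A^f_h+A^g_h]+2\sum_h\mathbb E[Y_hb^f_h].$$

By (1) and the choice of $f^k$, every live $f$ has $\sum_h\mathbb EA^f_h\le\gamma-\sum_h\mathbb Eb^f_h$. In particular $\sum_h\mathbb EA^{Q^*}_h\le\gamma$. Taking $f=Q^*$ and $g=Q^\pi$, for which $A^g_h=0$, gives the first claim. Taking $g=Q^*$ gives the second. ∎

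The first claim implies $\Gamma^*\le\sqrt2\,\Gamma+2\sqrt{HR}$. By the AM–GM inequality, for any $T\ge\bar dH\beta$,
$$R\lesssim\sqrt{\bar d\beta}\,\Gamma^*+T\quad\Longrightarrow\quad R\lesssim\sqrt{\bar d\beta}\,\Gamma+T.\tag{2}$$

The second claim contains exactly the quantity that the comparison bets control.

**Lemma 4.3.** For every $f$ we have $\sum_{k\le t(f)}\sum_hu^f_{kh}\lesssim X$. Moreover $\sum_{k,h}\bar u_{kh}\lesssim LX$.

*Proof.* Let $U_h=\sum_{k\le t(f)}u^f_{kh}$ and $U=\sum_hU_h$. Apply Lemma 4.1(b) to the comparison bet with $f'=Q^*$, and use $(\xi^f)^2\le2(\xi^*)^2+2(\xi^f-\xi^*)^2$. This gives
$$\sum_{k\le t(f)}\mathbb E_k\big[(f_h-Q^*_h-1)b^f_h\big]\lesssim\theta\beta+\frac{\Lambda^*_h+U_h}\theta.$$
The left side is at most $4K$, so the bound also holds for powers of two beyond $\Theta$. The best power of two gives $O\big(\beta+\sqrt{\beta(\Lambda_h^*+U_h)}\big)$. Summing over $h$ and using Lemma 4.2 yields $U\lesssim X+\sqrt{H\beta U}$. Since $H\beta\le X$, it follows that $U\lesssim X$.

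Now order $\mathcal F$ by decreasing $t(f)$. While the $i$-th hypothesis is live, $|\mathcal F^k|\ge i$. It therefore contributes $O(X/i)$ to $\sum_{k,h}\bar u_{kh}$. Finally, $\sum_{i\le|\mathcal F|}1/i\le L$. ∎

Let $W_h=\sum_k\mathbb E_kw_{kh}$. We have $\mathbb E_ke_{kh}\le\frac12\big(\mathbb E_k(\xi^*_{kh})^2+\bar u_{kh}\big)$. So Lemma 4.1(c) gives $W_h\le6\Lambda^*_h+6\sum_k\bar u_{kh}+17\beta$. By Lemma 4.3 and Cauchy–Schwarz,
$$\sum_h\sqrt{W_h+\beta}\lesssim\Gamma^*+\sqrt{HLX}.\tag{3}$$
The forecasts are thus small in total. The next lemma uses the fact that they are large enough on every group.

**Lemma 4.4.** Fix $f$, $h$ and a claim $\Delta$ at step $h$. Let $y_k=b^f_h(z_{kh})$. If all claims at step $h$ depend only on earlier episodes, we may instead take $y_k=\mu_{kh}(b^f_h)$. Put $\mathrm{err}=\sum_{k\le t(f)}\mathbb E_k|\Delta_{kh}-y_k|$. Then for every power of two $\theta\ge1$,
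$$\sum_{k\le t(f)}\mathbb E_k\,\psi_\theta(y_k,w_{kh})\lesssim\beta+\frac{LX}{\theta^2}+\frac{\mathrm{err}}\theta.$$

*Proof.* If $\theta\notin\Theta$, then $\theta>K$ and the left side is at most $2$. Otherwise consider the residual bet for $(\Delta,\theta)$ against $f$. All sums below run over $k\le t(f)$. Put $I=\sum\mathbb E_k\psi_\theta(\Delta_{kh},w_{kh})$.

For either choice of $y_k$ we have $\mathbb E_k[\lambda_kb^f_h]=\mathbb E_k[\lambda_ky_k]$. In the second case this is because $v_{kh}$, and hence $\lambda_k$, is determined before the episode. Since $\lambda_k\Delta_{kh}=\psi_\theta(\Delta_{kh},w_{kh})$ and $|\lambda_k|\le1/\theta$,
$$\sum\mathbb E_k[\lambda_kb^f_h]\ge I-\mathrm{err}/\theta.$$

Next, average the inequality $(\xi^f)^2\le2(\xi^{f'})^2+4(\xi^f-\xi^*)^2+4(\xi^{f'}-\xi^*)^2$ over $f'\in\mathcal F^k$. This gives
$$\sum\mathbb E_k\big[\lambda_k^2(\xi^f_{kh})^2\big]\le8\sum\mathbb E_k[\lambda_k^2e_{kh}]+\frac4{\theta^2}\sum\big(u^f_{kh}+\bar u_{kh}\big)\le96I+O\Big(\beta+\frac{LX}{\theta^2}\Big).$$
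The last step uses Lemma 4.1(c), Lemma 4.3 and $\lambda_k^2v_{kh}\le\psi_\theta(\Delta_{kh},w_{kh})$.

Substitute both displays into Lemma 4.1(b). Since $96/200<1/2$, we get $I\lesssim\beta+LX/\theta^2+\mathrm{err}/\theta$. By the Lipschitz property, replacing $\Delta_{kh}$ by $y_k$ costs at most another $\mathrm{err}/\theta$. ∎

The last ingredient is a weighted eluder lemma, proved in Appendix A.

**Lemma 4.5.** Let the functions in $\Phi$ be bounded by $2$ in absolute value, and let $\dim(\Phi,\Pi)\le d$. Let $\theta,B\ge1$. Consider a sequence of at most $K$ triples $(\mu_k,\phi_k,w_k)\in\Pi\times\Phi\times[1/K,2]$ with $\sum_{i<k}\psi_\theta(\mu_i(\phi_k),w_i)\le B$ for every $k$. Then
$$\sum_k|\mu_k(\phi_k)|\lesssim\sqrt{\bar dB\textstyle\sum_kw_k}+\bar d\theta B.$$

**Corollary 4.6.** Suppose that the roll-in dimension is at most $d$, and that $\theta\beta\ge\sqrt{\beta LX}$. Let $\mathcal K\subseteq[K]$, and let $g^k\in\mathcal F$ for $k\in\mathcal K$. Suppose that for all $h$ and all $k\in\mathcal K$,
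$$\sum_{i\in\mathcal K,\ i<k}\psi_\theta\big(\mu_{ih}(b^{g^k}_h),\mathbb E_iw_{ih}\big)\lesssim\beta.$$
Then
$$\sum_{k\in\mathcal K}\sum_h\big|\mu_{kh}(b^{g^k}_h)\big|\lesssim\sqrt{\bar d\beta}\,\Gamma^*+\bar dH\theta\beta.$$

*Proof.* Apply Lemma 4.5 at each step, sum over $h$, and use (3). The extra term $\sqrt{\bar d\beta HLX}$ is at most $\bar dH\theta\beta$. ∎

## 5 Second-Order Regret with Adversarial Initial States

Under completeness, the exact residual of every hypothesis appears on a short known list.

> **Algorithm 3.** Run Algorithm 2 with $f^k\in\arg\max_{f\in\mathcal F^k}f_1(s_{k1})$. At step $h$, use the claims $\Delta_{kh}=p(z_{kh})-g(z_{kh})$ for $p\in\mathcal F_h$ and $g\in\mathcal G_h$.

The algorithm is deterministic, and it needs to know neither $d$ nor any variance.

**Theorem 5.1.** Suppose that $\mathcal F$ is complete and that its roll-in or pointwise dimension is at most $d$. Against any adversary, with probability at least $1-\delta$, Algorithm 3 satisfies
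$$\mathrm{Reg}\lesssim\ell\sqrt{d\beta}\sum_{h=1}^H\sqrt{\Lambda_h}+\ell^4H^2d^2\beta L.$$

*Proof.* Let $\theta$ be the least power of two with $\theta\beta\ge\sqrt{\beta LX}$. Since $X\ge\beta$, we have $\theta\ge1$ and $\theta\beta\le2\sqrt{\beta LX}$.

For each $f$ and $h$, the claim with $p=f_h$ and $g=\mathcal T_hf_{h+1}$ has $\mathrm{err}=0$. Lemma 4.4 gives
$$\sum_{k\le t(f)}\mathbb E_k\,\psi_\theta\big(b^f_h(z_{kh}),w_{kh}\big)\lesssim\beta.\tag{4}$$
Note that $t(f^k)\ge k$. We claim that
$$R\lesssim\sqrt{\bar d\beta}\,\Gamma^*+\bar dH\theta\beta.\tag{5}$$

Suppose first that the roll-in dimension is at most $d$. Observation 2.1 turns (4) into the hypothesis of Corollary 4.6, with $\mathcal K=[K]$ and $g^k=f^k$. Since $R=\sum_{k,h}\mu_{kh}(b_h^{f^k})$, this gives (5).

Suppose instead that the pointwise dimension is at most $d$. By Lemma 4.1(d), the bound (4) also holds without the expectations; for $\theta\notin\Theta$ this is trivial. The same lemma gives
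$$\sum_kw_{kh}\lesssim W_h+\beta,\qquad R\lesssim H\beta+\sum_{k,h}\big|b^{f^k}_h(z_{kh})\big|.$$
Applying Lemma 4.5 to the point masses at $z_{kh}$ and using (3) again gives (5).

For any $c>0$ we have $\bar dH\sqrt{\beta LX}\le cX+\bar d^2H^2\beta L/c$. Recall that $X=R+H\beta+\sqrt\beta\,\Gamma^*$. Taking $c$ to be a small constant, we absorb $R$ into the left side of (5) and obtain $R\lesssim\sqrt{\bar d\beta}\,\Gamma^*+\bar d^2H^2\beta L$. Now apply (2). ∎

## 6 Second-Order Regret Without Completeness

### 6.1 Outline of the Approach

We now drop completeness and fix the initial state $s_1$. We play each policy for a batch of episodes and estimate its average residuals as the batch goes on.

Averaging $\xi^f$ would be too noisy. The difference $\xi^f-\xi^*$ has the same mean, and Lemma 4.3 shows that it has little variance. We do not know which hypothesis is $Q^*$, so we make one claim for every pair.

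Batches must be long enough for these estimates to be accurate, and short enough that a bad policy does little harm. We end a batch using a nonnegative statistic that does not involve the rewards.

### 6.2 The Algorithm and Its Regret

Let $\tau=c_0\bar d^2H^2\beta L$, where $c_0\ge1$ is a sufficiently large universal constant. This is the only place where the learner needs to know the bound $d$.

> **Algorithm 4.** Run Algorithm 2 in batches.
> 1. When a batch starts at episode $k_0$, choose $\hat f\in\arg\max_{f\in\mathcal F^{k_0}}f_1(s_1)$. Use $f^k=\hat f$ throughout the batch.
> 2. For each pair $f,f'\in\mathcal F$, let the claim $\Delta_{kh}$ be the average of $\xi^f_{ih}-\xi^{f'}_{ih}$ over the earlier episodes $i$ of the batch. It is $0$ in the first episode of the batch.
> 3. For $f\in\mathcal F^{k_0}$, let $Z^f_k=\hat f_1(s_1)-f_1(s_1)+\sum_hA^f_h(z_{kh})\in[0,2H]$. End the batch once $\sum_kZ^f_k\ge\tau$ for some such $f$, where the sum runs over the batch.

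There are at most $N^4$ distinct claims at each step, and they depend only on earlier episodes. The live set only shrinks, so $\hat f$ meets the requirement in Step 1 of Algorithm 2 throughout the batch.

**Theorem 6.1.** Suppose that the initial state is fixed and that the roll-in dimension is at most $d$. Assuming only that $Q^*\in\mathcal F$, with probability at least $1-\delta$, Algorithm 4 satisfies
$$\mathrm{Reg}\lesssim\ell\sqrt{d\beta}\sum_{h=1}^H\sqrt{\Lambda_h}+\ell^6H^3d^3\beta L.$$

*Proof.* Let $J$ be the number of batches. Within a batch, $\gamma_k$, $\mu_{kh}$ and $u^f_{kh}$ do not depend on $k$. None of the implied constants below depends on $c_0$.

*Each batch costs about $\tau$.* Apply Lemma 2.1 with $y=\beta+L$, for every $f$ and every possible start $k_0$. The sequence is $Z^f_k/(2H)$ if $k$ belongs to a batch that starts at $k_0$ and $f\in\mathcal F^{k_0}$, and $0$ otherwise. The failure probability is at most $2Ke^{-\beta}$. Note that $4H(\beta+L)\le\tau$. By (1),
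$$\mathbb E_kZ^f_k=\gamma_k-\sum_h\mu_{kh}(b^f_h).$$

For $f=Q^*$ this mean is $\gamma_k$, and the realized sum over a batch is at most $\tau+2H$. So each batch contributes at most $2(\tau+2H)+\tau\le4\tau$ to $R$. Therefore
$$R\le4J\tau.\tag{6}$$

Conversely, consider a batch of length $n$ that is ended by Step 3. At least $J-1$ batches are of this kind. Some $f\in\mathcal F^{k_0}$ has $n\,\mathbb E_kZ^f_k\ge\tau/4$. Since $\gamma_k=\sum_h\mu_{kh}(b^{\hat f}_h)$, some $g\in\{f,\hat f\}\subseteq\mathcal F^{k_0}$ satisfies $n\sum_h|\mu_{kh}(b^g_h)|\ge\tau/8$.

Take the shortest prefix of the batch on which the sum of $\sum_h|\mu_{kh}(b^g_h)|$ reaches $\tau/8$. On this prefix the sum is at most $\tau/8+2H\le\tau$. Put the prefix into a set $\mathcal K$, and set $g^k=g$ for its episodes. Then
$$(J-1)\frac\tau8\le\sum_{k\in\mathcal K}\sum_h\big|\mu_{kh}(b^{g^k}_h)\big|.\tag{7}$$

*The claims are accurate.* Fix $f$ and $h$, and consider the claim for the pair $(f,Q^*)$. Conditionally on the start of a batch, we may view its episodes as a prefix of an i.i.d. sequence. The variables $\xi^f_{kh}-\xi^*_{kh}$ lie in $[-2,2]$, with mean $\mu_{kh}(b^f_h)$ and second moment $u^f_{kh}$. By Bernstein's inequality, after $n\ge1$ episodes of the batch,
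$$\big|\Delta_{kh}-\mu_{kh}(b^f_h)\big|\lesssim\sqrt{\beta u^f_{kh}/n}+\beta/n.$$
A union bound over $h$, $(f_h,f_{h+1})$, $k_0$ and $n$ has failure probability at most $2HN^2K^2e^{-\beta}$. Together with the previous step, this adds at most $\delta/5$ to the failure probability in Lemma 4.1.

The error in the first episode of a batch is at most $2$. So a batch in which $f$ is live for $n'$ episodes contributes $O\big(\sqrt{\beta n'u^f_{kh}}+\beta\ell\big)$ to the total error. By Cauchy–Schwarz and Lemma 4.3,
$$\mathrm{err}\lesssim\sqrt{\beta JX}+J\beta\ell.$$

*Counting the batches.* Let $\theta$ be the least power of two with
$$\theta\beta\ge\tau+\sqrt{\beta LX}+\sqrt{\beta JX}+J\beta\ell.$$
We check the hypothesis of Corollary 4.6 for $k\in\mathcal K$. The hypothesis $g^k$ was live at the start of the batch containing $k$. By Lemma 4.4 with its second choice of $y_k$, the earlier batches contribute $O(\beta)$. Since $\psi_\theta(x,w)\le|x|/\theta$, the prefix of the current batch contributes at most $\tau/\theta\le\beta$. Corollary 4.6 and (7) now give
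$$J\tau\lesssim\sqrt{\bar d\beta}\,\Gamma^*+\bar dH\Big(\tau+\sqrt{\beta LX}+\sqrt{\beta JX}+J\beta\ell\Big).$$

Put $M=J\tau+H\beta+\sqrt\beta\,\Gamma^*$. Then $J\le M/\tau$, and $X\le4M$ by (6). By the choice of $\tau$, each of the three terms
$$\bar dH\sqrt{\beta LX},\qquad\bar dH\sqrt{\beta JX},\qquad\bar dHJ\beta\ell$$
is $O\big((M+\tau)/\sqrt{c_0}\big)$. For large enough $c_0$ we can absorb $M$ into the left side, which gives $M\lesssim\sqrt{\bar d\beta}\,\Gamma^*+\bar dH\tau$. Now apply (6) and (2). ∎

## 7 A Lower Bound for Every Variance Profile

We adapt the construction of Zhou et al. [2021] by giving each step its own noise level.

**Theorem 7.1.** Let $n\ge1$. Let $p_1,\dots,p_H$ have sum at most $1/3$, with each $p_h$ either $0$ or at least $n^2/K$. There are a class $\mathcal F$ and a family of MDPs with a fixed initial state such that:

1. in each MDP, $\mathcal F$ contains $Q^*$ and is complete, with $N\le2^n$ and both dimensions $O(n\log(2nK))$;
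2. $\Lambda_h\le\frac32Kp_h$ for every sequence of policies;
3. every learner has $\mathbb E[\mathrm{Reg}]\ge\frac n{32}\sum_h\sqrt{Kp_h}$ in some MDP of the family.

On this family, the leading terms of Theorems 5.1 and 6.1 are $\tilde O\big(n\sum_h\sqrt{Kp_h}\big)$. They are therefore tight up to logarithmic factors.

*Proof.* There is a start state and an absorbing state with no reward. The actions are $a\in\{\pm1\}^n$. Let $\epsilon_h=\frac18\sqrt{p_h/K}$, and index the MDPs by sign vectors $\sigma_h\in\{\pm1\}^n$ for $h\in[H]$. In the start state at step $h$, with probability
$$q_h(a)=p_h+\epsilon_h\langle\sigma_h,a\rangle\in[p_h/2,\,3p_h/2]$$
the agent receives reward $1$ and is absorbed. Otherwise it receives $0$ and stays. Conditionally on the past, $\xi^\pi_{kh}$ is then either zero or a centered Bernoulli variable scaled by at most $1$. This gives the second item.

The value $V^*_h$ does not depend on $\sigma$, and $Q^*_h$ depends only on $\sigma_h$. Let $\mathcal F_h$ list these possibilities, and let $\mathcal F=\prod_h\mathcal F_h$. Then $\mathcal T_hf_{h+1}=Q^*_h$ for every $f$, so $\mathcal F$ is complete with $\mathcal G_h=\mathcal F_h$.

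The residuals vanish in the absorbing state and are linear in $a$ in the start state, with coefficient norm at most $1$. Russo and Van Roy [2013] show that linear functions on $\mathbb R^n$, with coefficient norm at most $1$ and inputs of norm at most $\rho$, have eluder dimension $O(n\log(2+\rho/\alpha))$ at scale $\alpha$. With $\rho=\sqrt n$ and $\alpha=1/K$, this bounds both dimensions and gives the first item.

A policy is described by the actions $a_1,\dots,a_H$ that it takes in the start state. Write $q_h^*=q_h(\sigma_h)$, so that $\sum_hq_h^*\le1/2$. The regret of the policy is
$$\prod_h\big(1-q_h(a_h)\big)-\prod_h(1-q_h^*)\ge\frac12\sum_h\big(q_h^*-q_h(a_h)\big)=\sum_h\epsilon_h\,\#\{i:a_{hi}\ne\sigma_{hi}\}.$$

Fix a step with $p_h>0$ and flip one sign $\sigma_{hi}$. This changes at most one Bernoulli parameter in each episode, by $2\epsilon_h$. The KL divergence between the two laws of the transcript is thus at most $K\cdot4\epsilon_h^2/(p_h/4)=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. So the expected numbers of episodes with the wrong sign at $(h,i)$, in the two MDPs, add up to at least $K/2$. Averaging over $\sigma$ gives expected regret at least $\sum_hn\epsilon_hK/4$, which is the third item. ∎

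## A Proofs from Section 4

*Proof of Lemma 4.5.* Write $x_k=|\mu_k(\phi_k)|$. Divide the indices into at most $\ell$ classes according to the value $u\in\{2,1,\frac12,\dots\}$ for which $w_k\in(u/2,u]$. Let $n_u$ be the size of class $u$.

Fix a class $u$ and a threshold $a\ge1/K$. Process the indices of the class with $x_k>a$ in order, and place them into bins that start out empty. Index $k$ goes into the first bin for which $\sum_{i\in\text{bin}}\mu_i(\phi_k)^2\le a^2$. Each bin is then an $a$-independent sequence, so it holds at most $d$ indices.

Suppose that $k$ skips a bin, and let $\rho^2=\sum_{i\in\text{bin}}\mu_i(\phi_k)^2>a^2$. Every index $i$ in that bin has $|\mu_i(\phi_k)|\le\rho$ and $w_i\le u$. Hence
$$\sum_{i\in\text{bin}}\psi_\theta(\mu_i(\phi_k),w_i)\ge\frac{\rho^2}{u+\theta\rho}\ge\frac{a^2}{u+\theta a}.$$
By hypothesis, $k$ therefore skips at most $B(u+\theta a)/a^2$ bins. The number of indices in the class with $x_k>a$ is thus at most
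$$\min\Big\{n_u,\ d+\frac{dBu}{a^2}+\frac{d\theta B}a\Big\}.$$

Integrate this bound over $a\in[1/K,2]$, using $\int_0^\infty\min\{n,c/a^2\}\,\mathrm da=2\sqrt{nc}$. The class contributes at most
$$\frac{n_u}K+2d+2\sqrt{dB\,n_uu}+d\theta B\ln(2K)$$
to $\sum_kx_k$. Finally, sum over the classes. We have $\sum_un_u\le K$, and Cauchy–Schwarz gives $\sum_u\sqrt{n_uu}\le\sqrt{2\ell\sum_kw_k}$. Since $\bar d=\ell^2d$, the lemma follows. ∎
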